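# The Time Needed to Sample the Feel-Good Posterior in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feel-Good Thompson sampling (FGTS) explores by tilting a posterior over Q functions toward large initial values. Ishfaq et al. (2024) bound its regret in terms of the errors of an approximate sampler, and conclude that polynomially many Langevin steps make these errors negligible. We determine how small the cumulative sampling error can be in a given running time, over all samplers and on the data that the agent itself collects. Take their parameters, a constant horizon and a number of episodes $K$ that is a large polynomial in the dimension $d$, and assume the randomized Exponential Time Hypothesis. In linear MDPs, every sampler with running time $2^{d^\alpha}$, $\alpha<1$, has worst-case cumulative error arbitrarily close to $K$, while time $2^{\tilde O(d)}$ gives error at most one. In tabular MDPs, the optimal error in time $2^{d^\alpha}$ is $\tilde\Theta(K\min\{1,d^{1-2\alpha}\})$, and a new heavy-tailed sampler attains it. Under any choice of the feel-good weight, no sampler with such a running time brings their regret bound below order $(dK)^{3/4}$.

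## 1 Introduction

Thompson sampling is attractive in reinforcement learning (RL) because it replaces a search over confidence sets by one random draw. FGTS (Zhang, 2022; Dann et al., 2021) adds an optimistic tilt to that draw and obtains worst-case regret that is linear in the dimension of a linear MDP. Dann et al. (2021) left open whether their posterior can be sampled efficiently, and asked for function classes in which it can.

Ishfaq et al. (2024) address this question in two steps. First, they bound the regret of approximate FGTS by the bound for exact FGTS plus a weighted sum of total variation errors $\delta_k$, one for each episode. Second, they sample one stage at a time and state that $\tilde O(K^3)$ Langevin steps, or $\tilde O(K^2)$ underdamped Langevin steps, make this sum negligible over $K$ episodes. They suggest other samplers as a route to further gains.

We ask what the best possible sampler achieves. One hard data set would not answer this question. The agent chooses its own data, and the regret bound tolerates some failed episodes. We therefore study the cumulative error along the agent's own trajectory. Polynomial time turns out to be insufficient even for tabular MDPs, so the second step above does not hold for the posterior that the first step requires.

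### 1.1 Key Contributions

Let $\lambda$ be the feel-good weight, and let the agent use time $2^{d^\alpha}$ per episode.

- In linear MDPs with horizon two and four actions, the cumulative error is $\tilde\Omega(\min\{K,\lambda^2d^{1-\alpha}\})$. At the usual weight $\lambda=\Theta(\sqrt K)$, exponential time is essentially necessary.
- In tabular MDPs with horizon three and a fixed initial state, the optimal cumulative error is $\tilde\Theta(\min\{K,\lambda^2d^{1-2\alpha}\})$. We prove both bounds. At the usual weight, sampling correctly in most episodes thus has time exponent $1/2$, against $1$ for linear MDPs.
- Assuming only $\mathrm{NP}\ne\mathrm{RP}$, every polynomial-time agent has error at least $0.99K$ on some tabular MDPs at the usual weight. For Gaussian priors, this answers the question of Dann et al. (2021) negatively in the simplest function class.

### 1.2 Additional Related Work

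Huix et al. (2023) smooth the feel-good term to run Markov chain samplers in contextual bandits, and Anand and Liaw (2025) compare such samplers empirically. Li et al. (2026) prove high-probability regret bounds assuming exact draws. We know of no earlier lower bound on the cumulative sampling error.

The closest hardness result is that the optimization problem solved by OLIVE is NP-hard in tabular MDPs (Dann et al., 2018). Ellipsoidal optimism is also known to require maximizing a convex function (Dani et al., 2008; Neu and Pike-Burke, 2020; Schlaginhaufen et al., 2025). A similar maximization appears in our tabular proof, where it must stay hard as the agent changes the visit counts. For this we borrow from Feige et al. (2002) the idea of a symmetric two-prover game whose perfect strategies cover all answers evenly.

Tilted sampling has also been studied outside RL. Moitra et al. (2026) treat convex rewards, and arXiv:2612.35381 treats black-box Lipschitz tilts of a Gaussian. Our sampler uses Lipschitz continuity in the sup norm. This choice was suggested by the gradient complexity of Eldan (2018).

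## 2 Preliminary

We consider an episodic MDP with horizon $H$, transitions $P_h$ and deterministic rewards $r_h\in[0,1]$. In episode $k\in[K]$, an adversary supplies the initial state $x_1^k$, and the agent plays a deterministic Markov policy $\pi^k$.

The MDP is *linear* if $P_h(\cdot|x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$ and $r_h(x,a)=\langle\phi(x,a),\theta_h\rangle$, where $\phi(x,a)\in\mathbb R^d$, $\|\phi\|_2\le1$ and $\|\mu_h(\mathcal S)\|_2,\|\theta_h\|_2\le\sqrt d$. It is *tabular* if each stage has at most $d$ state-action pairs, with one-hot features. Action sets are finite and may depend on the state.

The randomized Exponential Time Hypothesis (rETH) implies that no bounded-error algorithm decides 3-SAT with $m_0$ clauses in time $2^{o(m_0)}$ (Impagliazzo et al., 2001). We use two further published results.

**Fact 2.1 (Dinur, 2007).** There are constants $\epsilon_0,c_0>0$ and a polynomial-time map from 3-CNFs with $m_0$ clauses, $m_0$ large, to 3-CNFs with $m\le m_0\log^{c_0}m_0$ clauses. Satisfiable inputs give satisfiable outputs. Unsatisfiable inputs give *far* outputs, meaning that no assignment satisfies more than $(1-\epsilon_0)m$ clauses.

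By standard padding, every output clause has three distinct variables. We call such a 3-CNF a *formula*, and assume that each of its variables occurs.

**Fact 2.2 (Raz, 1998).** If a two-prover one-round game has value at most $1-\epsilon$, then its $\ell$-fold parallel repetition has value at most $2^{-c\ell}$. Here $c>0$ depends only on $\epsilon$ and the sizes of the answer sets.

### 2.1 Notations

Logarithms are natural, $u_+=\max\{u,0\}$, and tildes hide polylogarithmic factors. Terms $o(1)$ vanish as $d\to\infty$, uniformly over formulas and agents. We write $z=(x,a)$ for a state-action pair.

## 3 Algorithm Design

### 3.1 Feel-Good Thompson Sampling

We use the Gaussian prior and the truncation of Ishfaq et al. (2024). For $w=(w_1,\dots,w_H)$, let
$$Q_h(z)=\min\{\langle\phi(z),w_h\rangle,\,H-h+1\}_+,\qquad V_h(x)=\max_aQ_h(x,a),\qquad V_{H+1}=0.$$
The greedy policy of $w$ maximizes $Q_h$, with ties broken in a fixed order. In episode $k$, define the normalized conditional density
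$$q_k^h(w_h|w_{h+1})\propto\exp\Big(-\frac{\|w_h\|^2}{2\sigma^2}-\eta\sum_{i<k}\big[r_h(z_h^i)+V_{h+1}(x_{h+1}^i)-\langle\phi(z_h^i),w_h\rangle\big]^2\Big).$$
The feel-good posterior is
$$q_k(w)\propto\exp\Big(\lambda\max_a\langle\phi(x_1^k,a),w_1\rangle\Big)\prod_{h=1}^Hq_k^h(w_h|w_{h+1}).\tag{1}$$
Ishfaq et al. display their target without the normalizers of the conditionals. Their regret proof applies Theorem 1 of Dann et al. (2021), which concerns the form (1), so this is the target we study.

Let $\rho=1/(2\eta\sigma^2)$ and $\Lambda_h=\rho I+\sum_{i<k}\phi(z_h^i)\phi(z_h^i)^\top$. A *sweep* maps noise $u\in\mathbb R^{dH}$ to weights by computing, for $h=H,\dots,1$,
$$w_h=\Lambda_h^{-1}\sum_{i<k}\phi(z_h^i)\big[r_h(z_h^i)+V_{h+1}(x_{h+1}^i)\big]+(2\eta\Lambda_h)^{-1/2}u_h.\tag{2}$$
Put $F(u)=\lambda\max_a\langle\phi(x_1^k,a),w_1\rangle$. Then $q_k$ is the image under (2) of the density proportional to $e^{F(u)-\|u\|^2/2}$.

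In a tabular MDP, let $n(z)$ and $n(z,x')$ count past visits and transitions at the stage of $z$. Then (2) becomes
$$w_h(z)=\hat r_h(z)+\hat P_hV_{h+1}(z)+\xi(z),\qquad \xi(z)=s(z)u(z),\tag{3}$$
where
$$\hat r_h(z)=\frac{n(z)r_h(z)}{n(z)+\rho},\qquad\hat P_h(x'|z)=\frac{n(z,x')}{n(z)+\rho},\qquad s(z)^2=\frac1{2\eta(n(z)+\rho)}.$$

### 3.2 Approximate Samplers

An approximate sampler draws $w$ from some law $q_k'$ and plays its greedy policy. Its error is $\delta_k=\mathrm{TV}(q_k,q_k')$.

Our lower bounds hold for an easier task. An *agent* is any randomized algorithm that outputs a policy in each episode. It may keep memory, and it may be given the whole MDP. It *runs in time* $2^{d^\alpha}$ if an episode takes at most $2^{d^\alpha}$ steps, times a polynomial in $K$ and the input length.

Let $\bar\delta_k$ be the total variation distance between the law of $\pi^k$ given the observed data and the law of the greedy policy under $q_k$. Define
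$$\mathrm{Err}(K)=\sum_{k=1}^K\mathbb E\,\bar\delta_k .$$
For samplers, $\bar\delta_k\le\delta_k$. Conditioning also on the agent's memory could only increase $\mathbb E\,\bar\delta_k$.

For our upper bounds, let $\psi_\tau(y)=y^2/2-(|y|-\tau)_+^2/2$ be the Huber function. Let $\nu_\tau$ be the product density proportional to $\exp(-\sum_i\psi_\tau(u_i))$. The procedure $\mathrm{Resample}(\tau,N)$ is importance resampling from this proposal. It draws $N$ independent vectors from $\nu_\tau$, selects one with probability proportional to
$$\exp\Big(F(u)-\tfrac12\sum_i(|u_i|-\tau)_+^2\Big),$$
and returns its sweep.

> **Algorithm 1 (tabular MDPs, budget $t>0$).** Set $\tau=\sqrt{2\log(2dH)}$ and $N=\lceil2Ke^t\rceil$. In episode $k$:
>
> 1. Set $W_{H+1}=0$ and compute $W_h(x)=\max_a[s(x,a)+\hat P_hW_{h+1}(x,a)]$.
> 2. If $2\tau\lambda W_1(x_1^k)>t$, *explore*: let $w$ be the $0/1$ table of a policy attaining these maxima.
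> 3. Otherwise let $w=\mathrm{Resample}(\tau,N)$.
> 4. Play the greedy policy of $w$.

## 4 Theoretical Analysis

### 4.1 Lower Bounds on the Sampling Error

**Assumption 4.1.** The parameter $\eta>0$ is constant. The parameters $K,\lambda,\sigma$ are functions of $d$, with $K$ and $\lceil\lambda\rceil$ computable in time $\mathrm{poly}(d)$. For large $d$,
$$1\le\sigma\le d,\qquad d^5\le\lambda\le K/d^5,\qquad K\le d^{O(1)}.$$

For constant $H$, Ishfaq et al. take $\eta=2/(5H^2)$, $\sigma^2=\sqrt dH$ and $\lambda=\Theta(\sqrt K)$. These values lie in the stated range whenever $d^{11}\le K\le d^{O(1)}$. Below, $c$ and $C$ are positive absolute constants.

**Theorem 4.2 (Linear MDPs).** Suppose that Assumption 4.1 and rETH hold. Fix $\alpha,\gamma\in(0,1)$ and an agent running in time $2^{d^\alpha}$. For infinitely many $d$, there is a linear MDP with $H=2$, $O(d)$ states, at most four actions and initial states fixed in advance, on which
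$$\mathrm{Err}(K)\ge(1-\gamma)\min\Big\{K,\ \frac{\lambda^2d^{1-\alpha}}{\log^Cd}\Big\}.$$

**Theorem 4.3 (Tabular MDPs).** Suppose that Assumption 4.1 holds, and fix $\alpha,\gamma\in(0,1)$. In each case below, the bound holds for infinitely many $d$ on a tabular MDP with $H=3$ and one initial state.

(a) Under rETH, every agent running in time $2^{d^\alpha}$ has
$$\mathrm{Err}(K)\ge c\min\Big\{K,\ \frac{\lambda^2d^{1-2\alpha}}{\log^Cd}\Big\}.$$

(b) If $\mathrm{NP}\neq\mathrm{RP}$, every polynomial-time agent has $\mathrm{Err}(K)\ge(1-\gamma)\min\{K,\lambda^2d^{1-\alpha}\}$.

**Remark.** In both constructions, each initial state has one action. Every stagewise target of Ishfaq et al. is then a Gaussian with polynomial condition number, and is easy to sample. Their algorithm draws $w_H,\dots,w_2$ without the tilt. Under (1), however, the law of these variables is reweighted by $\mathbb E[e^F|w_2]$. Their decomposition $\delta_k\le\sum_h\delta_k^h$ into stagewise errors therefore bounds the distance to the exact backward procedure, which is a different distribution from (1).

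### 4.2 Matching Upper Bounds

**Theorem 4.4.** Let $\lambda,\eta,\sigma>0$ and the initial states be arbitrary, and put $\iota=\log(3Hd^2K^2)$.

(a) In every tabular MDP, Algorithm 1 uses at most $\lceil2Ke^t\rceil$ sweeps per episode and satisfies
$$\sum_{k=1}^K\mathbb E\,\delta_k\le2+C\Big(\frac{\lambda^2H^2d\,\iota}{\eta t^2}+\frac{\lambda\sigma d^2H^3\iota^{5/2}}t\Big).$$

(b) Let $R=1+\lambda H\sigma\sqrt d\,(1+K/\rho)^H$. In every linear MDP, $\mathrm{Resample}(1/R,\lceil e^2K(1+R^2)^{dH}\rceil)$ has $\delta_k\le1/K$ in every episode.

Under Assumption 4.1 with constant $H$, take $t=d^\alpha/2$. The first term in parentheses then dominates, so part (a) matches Theorem 4.3(a) up to logarithms. Part (b) takes time $2^{O(d\log d)}$. As usual for samplers, we describe these algorithms in real arithmetic.

| Time per episode | Tabular MDPs | Linear MDPs |
|---|---|---|
| polynomial | at least $0.99K$ | at least $0.99K$ |
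| $2^{d^\alpha}$, $0<\alpha<1/2$ | $\Theta(K)$ | at least $0.99K$ |
| $2^{d^\alpha}$, $1/2\le\alpha<1$ | $\tilde\Theta(Kd^{1-2\alpha})$ | at least $0.99K$ |
| $2^{O(d\log d)}$ | at most $1$ | at most $1$ |

*Table 1: Optimal worst-case cumulative error for $\lambda=\Theta(\sqrt K)$ and horizon at most three, under Assumption 4.1 and rETH.*

### 4.3 Application to the Regret Bound

For linear MDPs with constant $H$ and $\eta$, the general regret bound of Ishfaq et al. is, up to constant and logarithmic factors,
$$\mathcal B=d\lambda+\frac{dK}\lambda+\sum_{k=1}^K\Big(1+\frac k\lambda\Big)\mathbb E\,\delta_k .$$

**Corollary 4.5.** Assume rETH and $K\ge d^{19}$, and drop the restriction $d^5\le\lambda\le K/d^5$ from Assumption 4.1. For every sampler running in time $2^{d^\alpha}$ with $\alpha<1$, there are linear MDPs, for infinitely many $d$, on which $\mathcal B=\Omega((dK)^{3/4})$. If $\lambda=\Theta(\sqrt K)$, this improves to $\mathcal B=\Omega(K^{3/2})$.

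**Remark.** The corollary limits what can be proved through closeness to the feel-good posterior. It is not a lower bound on regret itself. Efficient algorithms with $\sqrt K$ regret exist, and they need not approximate (1).

### 4.4 Reductions

Both lower bounds follow from unconditional statements, which say that an accurate agent must at some point play a policy encoding a solution. Each construction takes a formula with $m$ clauses. In time $\mathrm{poly}(d)$, it produces an MDP of the type in the corresponding theorem, together with a polynomial-time test that marks some policies as *witnesses*. A far formula has no witnesses.

Let $p_{\rm wit}$ be the probability that the agent plays a witness in the first $K_0$ episodes. In both propositions, Assumption 4.1 holds, the formula is satisfiable, $d^4\lambda\le K_0\le K$, and the agent has unlimited time.

**Proposition 4.6.** If $m\le d/\log^2d$ and $K_0\le\lambda^2d/(m\log^6d)$, then the linear construction has
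$$\mathrm{Err}(K_0)\ge(1-p_{\rm wit}-o(1))K_0.$$

**Proposition 4.7.** There are constants $\gamma_\ell<1$, tending to zero as $\ell\to\infty$, with the following property. Fix $\ell\ge1$ and put $g=(14m)^\ell$. If $g\le d/\log^2d$ and $K_0\le\lambda^2d/(g\log d)^2$, then the tabular construction has
$$\mathrm{Err}(K_0)\ge(1-\gamma_\ell-p_{\rm wit}-o(1))K_0.$$

## 5 Conclusion

The feel-good posterior is hard to sample on the agent's own data, even when each of its stages is easy. For tabular MDPs of constant horizon, we determined the tradeoff between time and cumulative error up to logarithms. For linear MDPs, we determined the time exponent at the usual weight.

Two questions remain for linear MDPs. We do not know whether Theorem 4.2 is tight when $\lambda\ll\sqrt K$. Its construction also varies the initial state and places the hard decisions at states that are rarely or never visited. The tabular construction needs neither feature, and we do not know whether the linear one does.

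## Appendix A. Sampling Complexity Analysis

### A.1 Proof of Main Results

**Proof of Theorems 4.2 and 4.3.** Suppose that an agent violates the claimed bound on every MDP of the stated type, for all large $d$. Given a 3-CNF with $m_0$ clauses, apply Fact 2.1 to obtain a formula with $m$ clauses.

For Theorems 4.2 and 4.3(a), take $d=\lceil(m_0/\log m_0)^{1/\alpha}\rceil$. Then $d^\alpha=o(m_0)$, and $m\le d^\alpha\log^{c_0+1}d$ for large $m_0$. Take $C\ge2c_0+7$, $\ell=1$ and $c=(1-\gamma_1)/2$.

For Theorem 4.3(b), fix $\ell$ with $\gamma_\ell\le\gamma/2$ and take $d=\lceil(m_0g)^{3/\alpha}\rceil$. This is polynomial in $m_0$, and $(g\log d)^2\le d^\alpha$ for large $m_0$.

In each case, let $K_0$ be the integer part of the minimum in the theorem. Assumption 4.1 gives $K_0\ge d^4\lambda$, and the choices above give the remaining hypotheses of Proposition 4.6 or 4.7. If the input is satisfiable, that proposition shows that $p_{\rm wit}$ is at least a positive constant.

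Simulate the agent for $K$ episodes, and accept if it plays a witness. The rational transition probabilities can be simulated with negligible error. We accept satisfiable inputs with constant probability and never accept unsatisfiable ones. The running time is $2^{o(m_0)}$ in the first two cases and polynomial in the third. This contradicts rETH and $\mathrm{NP}\ne\mathrm{RP}$, respectively. ∎

**Proof of Theorem 4.4(a).** Maxima and truncation are 1-Lipschitz. Backward induction in (3) therefore gives
$$|F(u)-F(u')|\le\lambda W_1(x_1^k)\,\|u-u'\|_\infty .$$
Since $\int e^{-\psi_\tau}\ge\sqrt{2\pi}$, one coordinate of $\nu_\tau$ lies outside $[-\tau,\tau]$ with probability at most
$$\frac{2e^{-\tau^2/2}}{\tau\sqrt{2\pi}}\le\frac1{2dH}.$$
Hence $\nu_\tau([-\tau,\tau]^{dH})\ge1/2$. In an episode without exploration, Lemma A.1 bounds the density ratio by $2e^t$, and Lemma A.2 gives $\delta_k\le1/K$.

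It remains to count exploring episodes. We use a $(1+1/H)$ recursion, as in Azar et al. (2017). For $X\sim\mathrm{Bin}(n,p)$,
$$\mathbb Ee^{X/H}\le\exp\big(np(H^{-1}+H^{-2})\big),\qquad\text{so}\qquad\Pr\big[X>(1+1/H)np+H\iota\big]\le e^{-\iota}.$$
Successive transitions from one pair are independent. Take a union bound over stages, pairs, next states and $n\le K$. With probability at least $1-1/K$, in every episode,
$$\hat P_h(x'|z)\le(1+1/H)P_h(x'|z)+H\iota/n(z)\quad\text{whenever }n(z)\ge1.\tag{4}$$

Let $I_k$ indicate that episode $k$ explores and that (4) holds at its start. Put $M=\sum_kI_k$ and
$$b(n)=\frac1{\sqrt{2\eta\max\{n,1\}}}+\frac{dH^2\sigma\iota}{\max\{n,1\}}.$$
We have $0\le W_h\le H\sigma$. If $I_k=1$, then for $z=(x,\pi_h^k(x))$,
$$W_h(x)\le b(n(z))+(1+1/H)P_hW_{h+1}(z).$$
Unrolling this inequality and using the exploration rule gives
$$\frac t{2\tau\lambda}\,\mathbb EM\le e\,\mathbb E\sum_kI_k\sum_hb\big(n_k(z_h^k)\big),$$
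where $n_k$ denotes the counts before episode $k$.

At the $j$-th counted visit to a pair, $\max\{n,1\}\ge j/2$. By Cauchy–Schwarz, the double sum is at most $2H\sqrt{dM/\eta}+4d^2H^3\sigma\iota^2$. Now use Jensen's inequality and the fact that $y\le a\sqrt y+a'$ implies $y\le a^2+2a'$. This yields
$$\mathbb EM\le\frac{16e^2\tau^2\lambda^2H^2d}{\eta t^2}+\frac{16e\tau\lambda\sigma d^2H^3\iota^2}t .$$
Finally, $\tau^2\le2\iota$. The failure of (4) and the episodes without exploration each contribute at most one to the expected error. ∎

**Proof of Theorem 4.4(b).** Two sweeps (2) satisfy
$$\|w_h-w_h'\|_2\le(K/\rho)\|w_{h+1}-w_{h+1}'\|_2+\sigma\sqrt d\,\|u-u'\|_\infty .$$
So $F$ is $R$-Lipschitz in the sup norm. The integral of $e^{-\psi_\tau}$ is at least $2\tau e^{-\tau^2/2}$ inside $[-\tau,\tau]$, and equals $2e^{-\tau^2/2}/\tau$ outside. For $\tau=1/R$, this interval has probability at least $1/(1+R^2)$. Lemma A.1 bounds the density ratio by $e^2(1+R^2)^{dH}$, and Lemma A.2 completes the proof. ∎

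**Proof of Corollary 4.5.** Suppose that $\lambda\notin[d^5,K/d^5]$ for infinitely many $d$. For those $d$, the first two terms give $\mathcal B\ge K/d^4\ge(dK)^{3/4}$.

Otherwise, Theorem 4.2 gives $E:=\sum_k\mathbb E\delta_k\ge\frac12\min\{K,\lambda^2\}$ for infinitely many $d$. Since $\delta_k\le1$, we have $\sum_kk\,\mathbb E\delta_k\ge E^2/2$. Therefore
$$\mathcal B\ge d\lambda+\frac{dK}\lambda+\frac{\min\{K^2,\lambda^4\}}{8\lambda}.$$
The right side is $\Omega((dK)^{3/4})$ if $\lambda^2\le K$, and $\Omega(\sqrt dK)$ if $\lambda^2\ge K$. It is $\Omega(K^{3/2})$ if $\lambda=\Theta(\sqrt K)$. ∎

### A.2 Useful Lemmas

**Lemma A.1.** Let $F:\mathbb R^n\to\mathbb R$ be $R$-Lipschitz in the sup norm. Let $q\propto e^{F(u)-\|u\|^2/2}$ and $\mathcal C=[-\tau,\tau]^n$. Then $q(u)/\nu_\tau(u)\le e^{2R\tau}/\nu_\tau(\mathcal C)$ for every $u$.

*Proof.* Write $\psi(u)=\sum_i\psi_\tau(u_i)$, and set $v_i=\mathrm{sign}(u_i)(|u_i|-\tau)_+$. Then $\|u\|^2/2=\psi(u)+\|v\|^2/2$, and every point of $v+\mathcal C$ is within sup distance $2\tau$ of $u$. The normalizer $Z$ of $q$ satisfies
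$$Z\ge e^{F(u)-2R\tau-\|v\|^2/2}\int_{\mathcal C}e^{-\langle v,y\rangle-\|y\|^2/2}\,dy\ge e^{F(u)-2R\tau-\|v\|^2/2}\int_{\mathcal C}e^{-\psi(y)}\,dy.$$
The second step uses the symmetry of $\mathcal C$ and $\cosh\ge1$. Hence $q(u)\le e^{2R\tau}e^{-\psi(u)}/\int_{\mathcal C}e^{-\psi}$, which is the claim. ∎

**Lemma A.2 (standard).** If $q/\nu\le M$, then importance resampling from $N$ draws of $\nu$ has total variation error at most $M/N$.

*Proof.* Let $f=q/\nu$, so $\mathbb E_\nu f=1$. By Jensen's inequality, the output density is
$$N\nu(u)\,\mathbb E\frac{f(u)}{f(u)+\sum_{i=2}^Nf(u^i)}\ge\frac N{M+N-1}\,q(u).$$
The error is thus at most $(M-1)/(M+N-1)\le M/N$. ∎

Both constructions use the following consequence of the definition of total variation. If $\Pi_k$ is a set of policies determined by the observed data, then
$$\mathbb E\,\bar\delta_k\ge\Pr[\pi^k\in\Pi_k]-\mathbb E\,q_k(\text{the greedy policy is in }\Pi_k).\tag{5}$$

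## Appendix B. Proof for Linear MDPs

We prove Proposition 4.6. Least squares will give small signed weights to states that were each seen at most twice. After multiplication by $\lambda$, these weights force the posterior to solve a constraint satisfaction problem.

### B.1 Construction

Let $L=\lceil\log d\rceil$. A *test* is a clause together with one of the seven patterns $\beta\in\{\pm1\}^3$ on its variables that satisfy it. List $L$ copies of every test. Pad the list with dummies to a length $n$ that is a power of two, with $7Lm\le n<14Lm$. Let $(h_{bj})$ be an $n\times n$ Hadamard matrix, and put
$$\zeta=L^2/\lceil\lambda\rceil,\qquad B=\lfloor d/(12n)\rfloor .$$

The MDP has one anchor, one sink $o$, and $B$ blocks. Each block has its own copy of the other states below, on its own coordinates. Bold letters denote distinct standard basis vectors, and $b,j\in[n]$.

| Stage | State | Features of its actions | Next state |
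|---|---|---|---|
| 1 | anchor | $\mathbf c_0$ | $o$ |
| 1 | probe $(j,\pm)$ | $\mathbf f_j\pm\mathbf g_j$ (one action) | $y_j$ or $o$, by a fair coin |
| 1 | query $(b,\pm)$ | $\mathbf c_b\pm\zeta\sum_jh_{bj}\mathbf g_j$ (one action) | $o$ |
| 2 | sink $o$ | $\mathbf e$ | $o$ |
| 2 | test $y_j$ | $\mathbf e+\mathbf s_j$, and $\mathbf e-\beta_v\mathbf a_v$ for its three variables $v$ | $o$ |
| 2 | variable $v$ | $\mathbf e+\mathbf a_v$ and $\mathbf e-\mathbf a_v$ | $o$ |

For a dummy $j$, set $y_j=o$. Rewards are $0$ at stage 1 and $1$ at stage 2. At most $5nB+2\le d$ coordinates are used.

This MDP is linear with $\theta=\mathbf e$. The measure attached to $\mathbf f_j$ is the transition law of its probes. The measures attached to $\mathbf c_0,\mathbf c_b,\mathbf e$ are point masses at $o$, and all others are zero. Halving the features and doubling $\mu,\theta$ gives the required norm bounds. This rescaling amounts to halving $\sigma$, so we work with the displayed features, $1/2\le\sigma\le d$ and $\rho=O(1)$.

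The initial state is the anchor for the first $\lceil d\lambda\rceil$ episodes. Each probe is then used once. These two phases last $o(K_0)$ episodes. Afterwards we cycle through all queries, with $(b,+)$ immediately before $(b,-)$.

The variable states are never visited. They make the sampled signs visible in the policy, whose actions there define one assignment in each block. A policy is a *witness* if one of these assignments satisfies more than $(1-\epsilon_0)m$ clauses. A far formula clearly has no witnesses.

### B.2 Proof of Proposition 4.6

Fix an episode $k\le K_0$ that starts at a query $(b,\pm)$, and work in its block. By (5), it suffices to show that the expected posterior probability of a non-witness is $o(1)$. Put $\epsilon=\epsilon_0/500$ and $U_j=V_2(o)-V_2(y_j)$.

**Step 1: the tilt.** Let $J$ count the earlier uses of $(b,+)$ and $(b,-)$ together. Let $p=J\bmod2$ and $\chi=\zeta\sqrt n\le1$. We have $J\le K_0/(nB)+2$. The bound on $K_0$ gives $K_0\zeta^2\le B$ for large $d$. Hence $J\chi^2\le3$.

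The probes add $2\mathbf f_j\mathbf f_j^\top+2\mathbf g_j\mathbf g_j^\top$ to $\Lambda_1$, and the Hadamard rows are orthogonal. So the plane with orthonormal basis $\mathbf c_b$, $n^{-1/2}\sum_jh_{bj}\mathbf g_j$ is invariant under $\Lambda_1$. On this plane, $\Lambda_1$ and the current feature are
$$\Lambda=\begin{pmatrix}J+\rho&p\chi\\p\chi&J\chi^2+2+\rho\end{pmatrix},\qquad\phi=\begin{pmatrix}1\\(1-2p)\chi\end{pmatrix}.$$
Let $I_j^\pm$ indicate that the coin of probe $(j,\pm)$ chose $y_j$. The projection of $\sum_{i<k}\phi(z_1^i)V_2(x_2^i)$ onto the plane is
$$V_2(o)\,(\Lambda-\rho I)\binom10+\frac1{\sqrt n}\sum_jh_{bj}(I_j^--I_j^+)U_j\binom01 .$$
Direct inversion gives
$$\phi^\top\Lambda^{-1}\binom01=(1-2p)\,\chi\,\frac{J+\rho+p}{\det\Lambda}.$$
Since $2(J+\rho)\le\det\Lambda\le(5+\rho)(J+\rho)$, the fraction lies in $[1/(5+\rho),1]$. Also $|\rho\,\phi^\top\Lambda^{-1}\binom10|\le\sqrt2$.

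Before tilting, $w_1$ given $w_2$ is Gaussian, with covariance independent of $w_2$. Integrating out $w_1$ shows that the posterior marginal of $w_2$ is proportional to
$$q_k^2(w_2)\exp\Big(\lambda a\,V_2(o)+M\sum_j\varsigma_jU_j\Big).\tag{6}$$
Here $|a|\le3$, $M=\Theta(\log^2d)$ and $\varsigma_j=(1-2p)h_{bj}(I_j^--I_j^+)$. Over the probe coins, the $\varsigma_j\in\{-1,0,1\}$ are independent, and each equals $1$ with probability $1/4$.

**Step 2: the random signs preserve the gap.** For an assignment $\omega$, let $S(\omega)$ count the tests that agree with $\omega$ and have $\varsigma_j=1$. Its mean is $L/4$ times the number of clauses that $\omega$ satisfies.

By Hoeffding's inequality, some $S(\omega)$ deviates from its mean by more than $\epsilon_0Lm/16$ with probability at most
$$2^{3m+1}e^{-\epsilon_0^2Lm/128}=o(1).$$
Exclude this event, and let $\omega^*$ be a satisfying assignment. Call $\omega$ *bad* if it satisfies at most $(1-\epsilon_0)m$ clauses. Every bad $\omega$ then has
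$$S(\omega^*)-S(\omega)\ge\epsilon_0Lm/8\ge4\epsilon n.\tag{7}$$

**Step 3: the intercept is near one.** Let $w_0=\langle w_2,\mathbf e\rangle$. The mean of $q_k^2$ is $\mathbf e-\rho\Lambda_2^{-1}\mathbf e$, and the anchor episodes give $\mathbf e^\top\Lambda_2^{-1}\mathbf e\le1/(d\lambda)$. So $|w_0-1|>\epsilon$ has probability $e^{-\Omega(d\lambda)}$ under $q_k^2$.

The exponent in (6) has absolute value at most $4\lambda$. The same event therefore has posterior probability $o(1)$. From now on, condition on a value of $w_0$ with $|w_0-1|\le\epsilon$. Then $-\epsilon\le U_j\le1$ for all $j$.

**Step 4: bad assignments have little mass.** Given $w_0$, the blocks are independent under (6). Let $\bar w$ collect the at most $2n$ coordinates $\mathbf a_v,\mathbf s_j$ of our block. Its density is proportional to
$$\exp\Big(-E(\bar w)+M\sum_j\varsigma_jU_j\Big).$$
Here $E(\bar w)$ is $\|\bar w\|^2/(2\sigma^2)$ plus at most $2n$ terms $\eta(w_0-1\pm\bar w_i)^2$, one for each past visit to a test of the block. This holds whichever actions the agent took.

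Let $\omega$ be the greedy assignment. The action $\mathbf e+\omega_v\mathbf a_v$ has truncated value at least $V_2(o)$. Any test that disagrees with $\omega$ has such an action, so it has $U_j\le0$. Consequently,
$$\sum_j\varsigma_jU_j\le S(\omega)+\epsilon n.\tag{8}$$

Now consider the following box of volume one:

- $\omega_v^*\bar w(\mathbf a_v)\in[2,3]$ for every variable $v$;
- $\bar w(\mathbf s_j)\in[-3,-2]$ if $\varsigma_j=1$;
- $\bar w(\mathbf s_j)\in[0,1]$ otherwise.

On this box, every test counted by $S(\omega^*)$ has $V_2(y_j)=0$, and hence $U_j\ge1-\epsilon$. Every other index has $\varsigma_jU_j\ge-\epsilon$. Thus $\sum_j\varsigma_jU_j\ge S(\omega^*)-\epsilon n$ on the box, and $E=O(n)$ there.

Over the whole space, $\int e^{-E}\le(2\pi\sigma^2)^n=e^{O(n\log d)}$. By (7) and (8), the greedy assignment is bad with conditional probability at most
$$\exp\big(O(n\log d)-2\epsilon Mn\big)=o(1).$$

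Apply (5) with $\Pi_k$ the set of non-witnesses. This gives $\mathbb E\bar\delta_k\ge1-p_{\rm wit}-o(1)$. Summing over the query episodes proves the proposition. ∎

## Appendix C. Proof for Tabular MDPs

We prove Proposition 4.7. The posterior favors policies whose final-stage distribution is concentrated on uncertain pairs. The most concentrated policies are witnesses. A diffuse policy can compete only when the counts are very uneven, and playing it makes them more even.

### C.1 Construction

Add one new variable, common to all clauses, as a fourth literal of each clause. Consider the following game. The first prover receives a uniformly random clause. It assigns values to the four variables so that the four literals are not all equal, which leaves 14 possible answers. The second prover receives one of these variables at random and assigns it a value. They win if they agree.

If the formula is satisfiable, extend a satisfying assignment $\omega$ by setting the new variable to false. Both $\omega$ and its complement give perfect strategies.

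If the formula is far, every assignment makes all four literals equal in at least $\epsilon_0m$ clauses. To see this, complement it if necessary so that the new variable is false. The game then has value at most $1-\epsilon_0/4$. By Fact 2.2, its $\ell$-fold repetition has value at most a rational constant $\gamma_\ell\in(0,1)$, where $\gamma_\ell\to0$.

Let $B=\lfloor d/g\rfloor$ and $D=2^\ell B\ge d/g$. The MDP has three stages.

1. The initial state has one action, which leads to a uniformly random $\ell$-tuple $x$ of clauses.
2. At $x$, the agent chooses one of the $14^\ell$ answers. One variable is drawn uniformly from each clause. The next state is $y=(v,c)$, where $v$ is the tuple of drawn variables and $c\in\{0,1\}^\ell$ lists their answered values.
3. At $y$, the agent chooses one of $B$ actions.

Rewards vanish at the first two stages. At the third they may be any numbers in $[0,\sqrt{d/K_0}]$, and the reduction sets them to zero. Each stage has at most $g$ states and at most $d$ pairs.

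Let $\mathcal Z_h$ be the set of pairs at stage $h$, and let $p^\pi$ denote visit probabilities under $\pi$. The probability $\mu_v>0$ of drawing $v$ does not depend on $\pi$. For $z=((v,c),b)\in\mathcal Z_3$, write $\mu_z=\mu_v$, so that $\sum_{z\in\mathcal Z_3}\mu_z=D$. Define
$$\mathrm{val}(\pi)=\sum_v\max_cp^\pi((v,c)).$$
This is the winning probability in the repeated game when the first prover follows $\pi$ and the second responds optimally. Call $\pi$ a *witness* if $\mathrm{val}(\pi)>\gamma_\ell$. A far formula has none. Since $\pi$ chooses one action at each $(v,c)$ and $\sum_cp^\pi((v,c))^2\le\mu_v^2$,
$$\sum_{z\in\mathcal Z_3}\frac{p^\pi(z)^3}{\mu_z^2}\le\mathrm{val}(\pi).\tag{9}$$

From now on the formula is satisfiable. A *perfect policy* uses $\omega$ or its complement in each of the $\ell$ coordinates, and plays one fixed action at stage 3. There are $D$ perfect policies. Their supports partition $\mathcal Z_3$, and each has $p^\pi(z)=\mu_z$ on its support.

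### C.2 Policies with Small Posterior Mass

Fix $\epsilon\in(0,1/100)$. Let $n_0=d\lambda$ and $\tilde n_k(z)=n_k(z)+n_0$. Define
$$e_k(\pi)=\sum_{z\in\mathcal Z_3}\frac{p^\pi(z)^2}{\tilde n_k(z)},\qquad f_k(\pi)=\sum_{z\in\mathcal Z_2}\frac{p^\pi(z)^2}{\tilde n_k(z)},\qquad\bar e_k=\frac1D\sum_{z\in\mathcal Z_3}\frac{\mu_z^2}{\tilde n_k(z)}.$$
Thus $\bar e_k$ is the average of $e_k$ over the perfect policies. The potential $\Psi_k=D/\bar e_k$ is nondecreasing. For $k\le K_0+1$ and large $d$, Cauchy–Schwarz gives
$$\Psi_k\le\sum_{z\in\mathcal Z_3}\tilde n_k(z)\le K_0+dn_0\le(1+\epsilon)K_0.\tag{10}$$

Call $\pi$ *fresh* in episode $k$ if $p^\pi(z)>0$ for some pair with $n_k(z)<n_0/\epsilon$. Let $\Pi_k$ be the set of policies that are not fresh and satisfy
$$f_k(\pi)\le\epsilon\bar e_k,\qquad e_k(\pi)\le(1-20\epsilon)\bar e_k .$$

**Lemma C.1.** Uniformly over $k\le K_0$, we have $\mathbb E\,q_k(\text{the greedy policy is in }\Pi_k)=o(1)$.

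*Proof.* Every positive transition probability is at least $1/d$. Apply the multiplicative Chernoff bound, with a union bound over pairs, next states and counts up to $K$. With probability $1-o(1)$, every pair at stages 1 and 2 with $n_k(z)\ge d^2$ satisfies
$$(1-\epsilon)P_h(\cdot|z)\le\hat P_h(\cdot|z)\le(1+\epsilon)P_h(\cdot|z).\tag{11}$$
Assume (11). We may also assume that $\Pi_k$ is nonempty, so the initial pair has at least $d^2$ visits.

By (3), $w_1$ is the sum of $G=\sum_x\hat P_1(x)V_2(x)$ and an independent Gaussian that does not affect the greedy policy. Hence the posterior probability of a greedy policy $\pi$ is $Z_\pi/Z$, where
$$Z_\pi=\mathbb E_\xi\big[e^{\lambda G}\mathbf 1\{\text{greedy policy}=\pi\}\big],\qquad Z=\mathbb E_\xi e^{\lambda G},$$
and the $\xi(z)\sim\mathcal N(0,s(z)^2)$ are independent. Put
$$\Gamma=\frac{\lambda^2\bar e_k}{4\eta},\qquad\vartheta=\lambda\sqrt{d/K_0}\ge g\log d .$$
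By (10),
$$\Gamma\ge\frac{\vartheta^2}{8\eta g}\ge\frac{\vartheta\log d}{8\eta}.\tag{12}$$

*Upper bound on $Z_\pi$.* Let $\pi\in\Pi_k$, and let $\hat p^\pi$ denote its visit weights under $\hat P$. Since $\pi$ is not fresh, (11) gives $\hat p^\pi\le(1+\epsilon)^2p^\pi$, and $\tilde n_k\le(1+\epsilon)n_k$ on its support. When $\pi$ is greedy,
$$G\le\sqrt{d/K_0}+\sum_{z\in\mathcal Z_2\cup\mathcal Z_3}\hat p^\pi(z)\,\xi(z)_+ .$$
The sum has at most $2g$ nonzero terms, and $\mathbb Ee^{a\xi(z)_+}\le2e^{a^2s(z)^2/2}$. Therefore
$$Z_\pi\le4^ge^\vartheta\exp\Big((1+\epsilon)^5\frac{\lambda^2}{4\eta}\big[e_k(\pi)+f_k(\pi)\big]\Big)\le4^ge^\vartheta e^{(1-13\epsilon)\Gamma}.\tag{13}$$

*Lower bound on $Z$.* Choose a perfect policy $\pi^*$ with $\Gamma^*:=\lambda^2e_k(\pi^*)/(4\eta)\ge\Gamma$. We assign a threshold $\beta_z$ to each pair in its support at stages 2 and 3. At stage 3, set
$$\beta_z=\frac{\lambda p^{\pi^*}(z)}{2\eta\tilde n_k(z)}\le\frac1{2\eta d}\le1.$$
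For $z=(x,\pi^*(x))$ at stage 2, let $\bar\beta_x$ be the expected threshold of the next pair under $P_2$ and $\pi^*$. Set $\beta_z=\bar\beta_x$ if $n_k(z)<d^2$, and $\beta_z=0$ otherwise.

Suppose that $\xi(z)\ge\beta_z$ for all these pairs. All values are nonnegative and all thresholds are at most one. So (11) gives $V_2(x)\ge(1-\epsilon)\bar\beta_x$ for every $x$, and then
$$\lambda G\ge(1-\epsilon)^2\lambda\sum_{z\in\mathcal Z_3}p^{\pi^*}(z)\beta_z=2(1-\epsilon)^2\Gamma^*.$$

To bound the probability of this event, consider
$$\sum_z\frac{\beta_z^2}{2s(z)^2}=\eta\sum_z(n_k(z)+\rho)\beta_z^2 .$$
Stage 3 contributes at most $\eta\sum_{z\in\mathcal Z_3}\tilde n_k(z)\beta_z^2=\Gamma^*$. Stage 2 contributes at most $\eta(d^2+\rho)d\max_{z\in\mathcal Z_3}\beta_z^2$. This is at most $\epsilon\Gamma^*$, because $n_0\ge d^6$.

There is $c_\epsilon\in(0,1)$ with $\Pr[\mathcal N(0,1)\ge y]\ge c_\epsilon e^{-(1+\epsilon)y^2/2}$ for all $y\ge0$. Hence
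$$Z\ge c_\epsilon^{2g}\exp\big([2(1-\epsilon)^2-(1+\epsilon)^2]\Gamma^*\big)\ge c_\epsilon^{2g}e^{(1-6\epsilon)\Gamma}.\tag{14}$$

There are at most $d^{2g}$ policies. By (13) and (14), the posterior mass of $\Pi_k$ is at most $\exp(O(\vartheta)-7\epsilon\Gamma)$. This is $o(1)$ by (12). ∎

### C.3 Proof of Proposition 4.7

If $\pi^k$ is neither a witness nor in $\Pi_k$, then episode $k$ has one of three types. We bound the expected number of each type among the first $K_0$ episodes.

**Type 1: $\pi^k$ is fresh.** Positive visit probabilities are at least $(4m)^{-\ell}\ge1/d$. Such an episode therefore visits a pair with count below $n_0/\epsilon$ with probability at least $1/d$. There are at most $3d\lceil n_0/\epsilon\rceil$ such visits in total. The expected number of these episodes is $O(d^3\lambda)=o(K_0)$.

**Type 2: $f_k(\pi^k)>\epsilon\bar e_k$.** Given the past and $\pi^k$, the quantity $f_k(\pi^k)$ is the expectation of $m^{-\ell}/\tilde n_k(z_2^k)$. Summing a harmonic series for each of the $(14m)^\ell$ pairs gives
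$$\mathbb E\sum_{k\le K_0}f_k(\pi^k)\le14^\ell(1+\log K_0).$$
By (10), each episode of this type has $f_k(\pi^k)>\epsilon D/(2K_0)$. Since $D\ge\log^2d$ and $\log K_0=O(\log d)$, their expected number is $o(K_0)$.

**Type 3: $e_k(\pi^k)>(1-20\epsilon)\bar e_k$ and $\mathrm{val}(\pi^k)\le\gamma_\ell$.** A visit to $z\in\mathcal Z_3$ lowers $D\bar e_k$ by $\mu_z^2/[\tilde n_k(z)(\tilde n_k(z)+1)]$. Also $\Psi_{k+1}-\Psi_k\ge D(\bar e_k-\bar e_{k+1})/\bar e_k^2$. Given the past and $\pi^k$, the expected increase of the potential is therefore at least
$$\frac{1-\epsilon}{\bar e_k^2}\sum_{z\in\mathcal Z_3}\frac{p^{\pi^k}(z)\mu_z^2}{\tilde n_k(z)^2}\ \ge\ \frac{1-\epsilon}{\bar e_k^2}\cdot\frac{e_k(\pi^k)^2}{\sum_{z\in\mathcal Z_3}p^{\pi^k}(z)^3/\mu_z^2}\ \ge\ \frac{1-41\epsilon}{\gamma_\ell}.$$
The first inequality is Cauchy–Schwarz, and the second uses (9). By (10), the expected number of these episodes is at most
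$$\frac{1+\epsilon}{1-41\epsilon}\,\gamma_\ell K_0\le(\gamma_\ell+72\epsilon)K_0 .$$

The expected number of episodes that play a witness is at most $p_{\rm wit}K_0$. Combining the four counts gives
$$\sum_{k\le K_0}\Pr[\pi^k\in\Pi_k]\ge\big(1-\gamma_\ell-p_{\rm wit}-72\epsilon-o(1)\big)K_0 .$$
Inequality (5) and Lemma C.1 give the same lower bound on $\mathrm{Err}(K_0)$. Since $\epsilon$ can be arbitrarily small, the proposition follows. ∎
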